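# The Minimax Cost of Routing: Voting over Contiguous Blocks under Markov Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral routing cuts a dependent training sequence into blocks, trains learners within each block, and takes a vote. It was proposed as a way to attain the minimax excess risk $\sqrt{T/n}$ from $n$ steps of a Markov chain with mixing time $T$. We determine the best risk that any ensemble of this form can have. For a halfspace Bayes classifier in fixed dimension $d$, the minimax excess risk of a vote over $P$ contiguous blocks is

$$\min\left\{P^{\frac{d}{2d+2}}\sqrt{T/n},\ (T/n)^{\frac1{d+2}}\right\},$$

up to factors polylogarithmic in $P$. The lower bound allows arbitrary base learners, unbounded real-valued votes and shared randomness. It is nontrivial even for thresholds and independent data. With the $P\asymp T$ blocks prescribed for spectral routing, the best possible risk is $T^{1-1/(2d+2)}/\sqrt n$ up to logarithms. No choice of base learner therefore makes this form of routing minimax optimal.

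## 1 Introduction

A vote among learners trained on separate parts of a sample has small variance. Whether it also has small risk depends on errors that the learners share, which averaging does not remove.

Shihab, Akter and Sharma (2026) study voting ensembles on reversible Markov chains. They state a minimax lower bound of order $\sqrt{T/n}$ and propose *spectral routing* to match it. On temporal data, their analysis has the algorithm form $P\asymp T$ contiguous blocks, bag within each block, and add the resulting margins.

A poor base learner can certainly spoil such a vote. The more interesting question is what the best base learner can do. It could remove its own bias, report a confidence, or use rules outside the hypothesis class. Can these devices recover the full-sample rate? If not, how much of it can they recover?

**Contributions.** We answer both questions for linear Bayes boundaries in every fixed dimension.

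1. **A lower bound for all base learners (Theorem 1).** Every vote over $P$ blocks loses a factor $P^{d/(2d+2)}$, up to logarithms, until its risk reaches that of a histogram classifier.

2. **Suboptimality of spectral routing (Corollary 2).** With $P\asymp T$, the best attainable risk is $T^{3/4}/\sqrt n$ on the line and $T^{5/6}/\sqrt n$ in the plane, up to logarithms. As $d$ grows, it approaches $T/\sqrt n$, the rate that routing was designed to avoid.

3. **A matching algorithm (Theorem 3).** Each block splits the cells of a fixed grid with a pilot classifier and reports label sums. This attains the exponent of the lower bound.

Section 4 presents the results in this order. The appendices contain the remaining proofs.

## 2 Related Work

**Learning under dependence.** Blocking (Yu, 1994) and Bernstein inequalities for Markov chains (Paulin, 2015) are the tools behind our upper bound. Nagaraj et al. (2020) prove mixing-time lower bounds for least squares, and Habib and Shihab (2026) give margin certificates for votes on mixing data. These works do not bound the cost of partitioning.

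**Divide-and-conquer learning.** Voting over disjoint samples is rate optimal for nearest neighbors (Qiao et al., 2019) and, with three voters, for noiseless PAC learning (Rawal and Zhivotovskiy, 2026). The closest negative results concern specified local procedures. Shamir et al. (2014) show that averaging empirical risk minimizers retains their bias. Banerjee et al. (2019) show that averaging isotonic estimators worsens the maximal risk. Liu et al. (2021) show that votes of empirical risk minimizers can fail in agnostic learning. Our bound covers all local procedures at once. Communication lower bounds (Shamir, 2014) also do so, but they restrict the number of bits sent, which we leave unrestricted. For our model, we know of no earlier lower bound above $\sqrt{T/n}$.

**Analytic methods.** Our proof adapts several existing ideas. Smoothness of expectations obstructs unbiased procedures at nonsmooth boundaries (Lehmann, 1952; Hirano and Porter, 2012). Linear estimators are suboptimal for spatially inhomogeneous signals (Donoho and Johnstone, 1998). A signal can be hidden among many nearly orthogonal alternatives (Shamir, 2014), which here are ridgelets (Candès, 1999). We also use the discrete Markov inequality of Ehlich and Zeller (1964) and the characteristic-function approach to anti-concentration of Esseen (1968).

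## 3 Problem Setting

### 3.1 Data Model and Ensembles

Fix $d\ge1$. Constants $c,C>0$ depend only on $d$ and may change between occurrences. We set $\operatorname{sign}(0)=1$.

The sample $(X_t,Y_t)_{t\le n}$ is a stationary reversible Markov chain on $[0,1]^d\times\{\pm1\}$ with stationary law $\pi$. Its mixing time is at most $T\le n$: from every state, the law after $T$ steps is within $1/4$ of $\pi$ in total variation.

Partition $\{1,\dots,n\}$ into $P$ intervals, called blocks, with lengths in $[n/(2P),\,2n/P]$.

**Definition.** A *$P$-block vote* is a classifier

$$H(x)=\operatorname{sign}\sum_{p=1}^P\rho_p(x),$$

where the score $\rho_p(x)\in\mathbb R$ is any measurable function of $x$, the data in block $p$, and a shared random seed independent of the data.

This includes every weighted majority of classifiers, each trained and weighted within one block.

### 3.2 Regularity Assumptions

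Write $\eta(x)=\mathbb E_\pi[Y\mid X=x]$, and let $\mathcal H$ be the class of affine halfspace classifiers.

**Assumption 1 (Bounded density).** The stationary law of $X$ has density at most $2$.

**Assumption 2 (Linear Bayes boundary).** Some $h^*\in\mathcal H$ satisfies $h^*\eta\ge0$.

Let $\mathcal P_T$ be the class of these chains. With $\nu(dx)=|\eta(x)|\,\pi(dx)$, the excess over the Bayes risk is $R_{\rm excess}(H)=\nu\{H\ne h^*\}$. Throughout,

$$N=\frac nT,\qquad Q=\min\left\{P,\ N^{\frac{d+1}{d+2}}\right\},\qquad M=\frac NQ,\qquad r=\frac{Q^{d/(2d+2)}}{\sqrt N}.$$

Thus $r$ is the rate in the abstract, and $M\ge Q^{1/(d+1)}$.

## 4 Theoretical Analysis

### 4.1 Minimax Lower Bound for Block Votes

**Theorem 1 (Lower bound for all base learners).** Every $P$-block vote satisfies

$$\sup_{\mathcal P_T}\ \mathbb E R_{\rm excess}(H)\ \ge\ \frac{c\,r}{\log^{16}(eQ)}.$$

This holds even if $T$ is known and the features are known to be uniform.

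*Proof sketch (full proof in Appendix A).* Scale $\eta$ so that signals of unit $L^2$ norm are barely detectable within one block. At a fixed test point, we replace the vote by a polynomial functional $f$ of the signal. Here $f$ is measured in units of the vote's noise, and its coefficients have total norm at most $\sqrt Q$.

Moving the Bayes boundary across a slab of width $w$ can change the risk by about $\sqrt{w/M}$. A vote with smaller risk must change sign under this move at most points of the slab. We implement the move by a ridgelet. In a typical direction, a ridgelet changes $f$ by at most about $\Lambda=\sqrt{Qw^{d-1}}$. Hence $|f|\lesssim\Lambda$ on a family of signals whose boundary passes by the test point.

Polynomial extrapolation, followed by a second use of the sign constraints at each dyadic scale, then shows that a constant signal of size $\sqrt w$ changes $f$ by at most about $\Lambda w$. The vote must also detect this signal. Thus $Qw^{d+1}\gtrsim1$ up to logarithms, which gives the exponent. ∎

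### 4.2 Algorithmic Suboptimality of Spectral Routing

**Corollary 2 (The best possible routed ensemble).** Let $T\ge2$, $P\asymp T$ and $n\ge T^3$. Up to powers of $\log T$, the minimax excess risk of $P$-block votes over $\mathcal P_T$ is

$$\frac{T^{1-1/(2d+2)}}{\sqrt n}.$$

The minimax excess risk of unrestricted classifiers is $\Theta(\sqrt{T/n})$.

*Proof.* Here $Q\asymp T$, so the first claim follows from Theorem 1 and Theorem 3 below. For the second, apply both theorems with $P=1$. ∎

**Remark (Consequence for the routing guarantee).** For temporal paths, Shihab et al. state the bound $O(\sqrt{T/n}+T/n^{3/2})$, using $\Theta(T)$ contiguous blocks and $n\gg T^3\log n$. Corollary 2 shows that this bound cannot hold uniformly over $\mathcal P_T$, whatever the base learner. Their argument bounds the variance of the margin but does not control its mean. Their cross-block decoupling condition does not address this difficulty: the loss in Theorem 1 is present at $T=1$, where our hard instances have independent blocks.

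### 4.3 Matching Upper Bound via Split-Cell Voting

Divide the cube into $k^d$ equal cells, and let $B(x)$ be the cell containing $x$. For $h\in\mathcal H$, let $W(h)$ be the union of the cells whose corners do not all receive the same label. By convexity, $h$ is constant on every other cell. Since $W(h)$ lies within distance $\sqrt d/k$ of a hyperplane, $\pi(W(h))\le C/k$.

Given a segment of $b$ consecutive observations, define its *pilot* by

$$\hat h\in\arg\min_{h\in\mathcal H}\ \max_{h',h''\in\mathcal H}\ \frac1b\sum_tY_t\,\bigl(h'(X_t)-h(X_t)\bigr)\,\mathbf 1\{X_t\in W(h'')\},$$

with a fixed tie-breaking rule.

**Algorithm 1 (Split-cell voting).**

1. Set $k=\lceil P^{1/(d+1)}\rceil$, $K=2\lceil\log P\rceil+3$ and $b=\lfloor n/(4P(K+1))\rfloor$.
2. In each block, keep $K+1$ segments of length $b$, each followed by a discarded segment of length $b$.
3. Let $g_p$ be the majority of the pilots of the first $K$ kept segments in block $p$.
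4. On the last kept segment, compute
$$\rho_p(x)=\frac1b\sum_tY_t\,\mathbf 1\{X_t\in B(x),\ g_p(X_t)=g_p(x)\}.$$
5. Return $\operatorname{sign}\sum_p\rho_p(x)$.

The algorithm does not use $T$. Each $2b\rho_p$ is a sum of $2b$ functions with values $\pm1$, so the output is an unweighted majority vote.

**Theorem 3 (The exponent is attained).** There is a $P$-block vote with

$$\sup_{\mathcal P_T}\mathbb E R_{\rm excess}(H)\le C\,r\log^3(eQ).$$

Algorithm 1 achieves this when $P\le N^{(d+1)/(d+2)}$. A histogram achieves it otherwise.

We use two standard facts. Put $m=b/T$, and let $\pi_bg$ be the average of $g$ over $b$ consecutive steps. Chains in $\mathcal P_T$ have spectral gap at least $c/T$, and for $|g|\le2$,

$$\operatorname{Var}(\pi_bg)\le\frac{C\pi(g^2)}m,\qquad \Pr(|\pi_bg-\pi g|\ge t)\le2\exp\left(-\frac{cmt^2}{\pi(g^2)+t}\right)\tag{1}$$

(Paulin, 2015, Section 3). Also, the joint law of $j$ segments separated by gaps of length at least $b$ is within $j2^{-\lfloor m\rfloor}$ of the product law in total variation (Yu, 1994).

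**Lemma 4 (Pilot accuracy near the boundary).** Let $W^*=W(h^*)$. For $m\ge1$,

$$\mathbb E\,\nu\bigl(W^*\cap\{\hat h\ne h^*\}\bigr)\le C\sqrt{\frac{\log(2k)}{km}}+\frac{C\log^2(2km)}m.$$

The proof, by chaining, is in Appendix D.

*Proof of Theorem 3.* First suppose $Q=P$. If $M$ is bounded, so is $N$, and the claim is trivial. Otherwise $m\asymp M/K$, $K\le C\log(eM)$, $k\le2M$ and $(kM)^{-1/2}\le r$. Replacing the kept segments by independent ones changes the risk by at most

$$P(K+1)2^{-\lfloor m\rfloor}\le C/M\le Cr,$$

because $P\le M^{d+1}$.

*Step 1: simultaneous accuracy of the pilots.* Let $\lambda(x)=\Pr(\hat h(x)\ne h^*(x))$, and let $Z$ be the set on which some $g_p$ differs from $h^*$. Using $\min(1,a)\le a^{2/K}$,

$$\Pr(x\in Z)\le\min\{1,P2^K\lambda(x)^{K/2}\}\le4P^{2/K}\lambda(x)\le11\lambda(x).$$

Since $M\ge k/2$, we have $\log^2(eM)/\sqrt M\le C\log^2(ek)/\sqrt k$. Lemma 4 therefore gives

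$$\mathbb E\,\nu(Z\cap W^*)\le Cr\log^3(eP).\tag{2}$$

*Step 2: the mean vote.* Condition on the pilots. Let $\kappa(x,x')$ be the fraction of blocks with $g_p(x)=g_p(x')$. The average score at $x$ has mean

$$\mu(x)=\int_{B(x)}\kappa(x,x')\eta(x')\,\pi(dx')$$

and variance at most $\tau^2=C/(k^dPm)$. For a cell $B$ and $t\ge0$, put $D=\{x\in B:h^*(x)\mu(x)\le t\}$. We claim that

$$\nu(D)\le2t+3\nu(B\cap Z\cap W^*).\tag{3}$$

If $B\not\subset W^*$, then $h^*$ is constant on $B$. Each $g_p$ splits $D$ into two parts, so

$$t\,\nu(D)\ge\iint_{D\times D}\kappa\,d\nu\,d\nu\ge\nu(D)^2/2.$$

If $B\subset W^*$, let $B^\pm=\{x\in B\setminus Z:h^*(x)=\pm1\}$. On $B^\pm$ we have $h^*\mu\ge\nu(B^\pm)-\nu(B\cap Z)$. Whenever $D$ meets $B^\pm$, it follows that $\nu(B^\pm)\le t+\nu(B\cap Z)$. This proves (3).

*Step 3: conversion to risk.* By Chebyshev's inequality, the error probability at $x$ is at most $\min\{1,\tau^2/(h^*\mu)_+^2\}$. Apply (3) with $t=\tau/\sqrt y$, integrate over $y\in(0,1)$, and sum over cells. The conditional excess risk is at most

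$$4k^d\tau+3\nu(Z\cap W^*).$$

Since $k^d\tau\le C\sqrt K\,r$, (2) completes this case.

*Step 4: many blocks.* If $Q<P$, take $k=\lceil N^{1/(d+2)}\rceil$ and let each block report the sum of its labels in $B(x)$. By (1), a cell outside $W^*$ contributes at most $C(k^dN)^{-1/2}$ to the risk. The total is at most $C\sqrt{k^d/N}+C/k\le Cr$. ∎

## 5 Discussion and Limitations

Using one block and ignoring the others costs a factor $\sqrt P$ in risk. Theorems 1 and 3 show that the best possible vote recovers a factor $P^{1/(2d+2)}$ of this loss and, up to logarithms, no more. As $N\to\infty$, block voting attains the unrestricted minimax rate if and only if the number of blocks stays bounded.

**Limitations.** The exponents of $P$, $T$ and $n$ are sharp. The logarithmic factors and constants are not optimized, and the lower bound is not a numerical prediction at moderate $P$. It is a worst-case statement that uses label noise varying with position. It does not cover overlapping or interleaved bags, partitions in feature space, or aggregation rules other than the sign of a sum.

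## Appendix A: Formal Proof of Theorem 1

### A.1 The witness chains

Take $X$ uniform on the cube. At each step, the chain draws a fresh pair from $\pi$ with probability $\gamma=\min(1,2/T)$ and otherwise stays where it is. Time 1 also counts as a refresh. The chain is reversible, and its mixing time is at most $T$ because $(1-\gamma)^T\le e^{-2}$.

The expected number of fresh draws is at most $3N$. Le Cam's two-point bound with $\eta\equiv\pm c/\sqrt N$ thus gives risk at least $c/\sqrt N$ for every classifier. This proves the theorem for bounded $Q$. From now on $Q$ is large, and $o(1)$ refers to $Q\to\infty$.

Greedily merge adjacent blocks and add their scores. This gives at most $Q$ blocks, with lengths in $[n/Q,4n/Q]$. Set

$$s=100M,\qquad q=\lceil\log Q\rceil,\qquad\beta=10^{-7}.$$

Let $\omega$ consist of the seed and the refresh times. Its law does not depend on $\eta$. Call $\omega$ *regular* if every block contains a refresh and every two adjacent blocks contain at most $s$ refreshes. By a Chernoff bound, this fails with probability at most $2Qe^{-M}=o(1)$.

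A *signal* $\theta$ specifies $\eta=\theta/\sqrt s$. It is *small* if $\|\theta\|_2\le1/q$ and $\|\theta\|_\infty\le\sqrt s/q$. Given $(x,\omega)$, it *forces* the label $y$ if

$$\Pr\nolimits_\theta(H(x)=y\mid\omega)\ge1-\beta.$$

### A.2 Three lemmas

The first lemma is proved in Appendix B and the other two in Appendix C. Pairings $\langle\cdot,\cdot\rangle$ of functions are bilinear, with respect to Lebesgue measure on powers of the cube.

**Lemma 5 (Polynomial surrogate).** Fix $x$ and a regular $\omega$. Suppose that the constant signals $\pm\varepsilon$ force $\pm1$, where $0<\varepsilon\le q^{-4}$. Then there is a finite sum

$$f(\theta)=f(0)+\sum_{j\ge1}\frac{\langle F_j,\theta^{\otimes j}\rangle}{\sqrt{j!}},$$

with real symmetric kernels $F_j$, such that:

- (a) $\sum_j\|F_j\|_2^2\le Q$;
- (b) $yf(\theta)\ge-1$ whenever a small signal $\theta$ forces $y$;
- (c) $\max_\pm|f(\pm\varepsilon)-f(0)|\ge\beta$.

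For a unit vector $u$, put $t_u(x)=\frac12+\frac{\langle u,x\rangle}{4d}\in[0,1)$. Define

$$\Psi=\sum_{i=0}^d(-1)^i\binom di\mathbf 1_{[i,i+1)}.$$

**Lemma 6 (Ridgelet bound).** Let $u$ be uniform on the sphere, and let $\psi_u=w^{-1/2}\Psi((t_u-\tau_u)/w)$ for any measurable shifts $\tau_u$. For every $F\in L^2([0,1]^d)$,

$$\mathbb E_u|\langle F,\psi_u\rangle|^2\le Cw^{d-1}\|F\|_2^2.$$

Set $J=4q^2$, $\mathbb G=\{1/J,2/J,\dots,1\}$ and $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])\le1/J\}$.

**Lemma 7 (Extrapolation).** Suppose a complex polynomial $\varphi$ satisfies $|\varphi(z)-\varphi(0)|\le2^q$ for $|z|\le4$. If $|\varphi|\le A$ on $\mathbb G$, where $A\ge1$, then $|\varphi|\le8A$ on $\Omega$.

### A.3 Proof of the bound

**Step 1: test signals.** Let $L$ be the least integer with $2^{L(d+1)}\ge Qq^3$, so that $L\le Cq$. Put

$$w=2^{-L},\qquad\alpha=q^{-2},\qquad\varepsilon=\alpha\sqrt w/J,\qquad\delta_\ell=2^{(\ell-L)/2}.$$

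Given $(x,u)$, let $I_0\supset\dots\supset I_L$ be the half-open dyadic intervals containing $t_u(x)$, with $|I_\ell|=2^{-\ell}$. We identify a function on $\mathbb R$ with its composition with $t_u$. Define the following functions.

- Let $e_\ell=2^{\ell/2}\mathbf 1_{I_\ell}$. Its restrictions to the right and left of $I_L$ are $e_\ell^+$ and $e_\ell^-$.
- Let $a_\ell=\pm2^{\ell/2}\mathbf 1_{I_{\ell-1}\setminus I_\ell}$, with sign $+$ exactly when its support lies to the right of $I_\ell$. Put $a_0=0$.
- Let $\psi=w^{-1/2}\Psi((\cdot-\min I_L)/w)$. Write $\psi=e_L+\psi^+-\psi^-$, where $\psi^\pm$ are the positive and negative parts of $\psi-e_L$. Both are supported to the right of $I_L$.

The density of $t_u(X)$ is at most $C$. Each of these functions therefore has $L^2$ norm at most $C$, and its supremum is at most $C/\sqrt w$. Moreover,

$$e_\ell=e_\ell^++e_\ell^-+\delta_\ell(\psi-\psi^++\psi^-).\tag{4}$$

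For $z\in\mathbb C^5$, put

$$\theta_{\ell,z}=\alpha\,(z_1a_\ell+z_2e_\ell^+-z_3e_\ell^-+z_4\psi^++z_5\psi^-).$$

For $0\le\ell\le L$ and $y=\pm1$, we use two families of test signals.

| Family | Signal | Parameters | Home interval |
|---|---|---|---|
| Fine | $\theta_{\ell,z}+y\alpha\psi/J$ | $z\in\mathbb G^5$ | $I_L$ |
| Coarse | $\alpha(z_1a_\ell+y\delta_\ell e_\ell/J)$ | $z_1\in\mathbb G$ | $I_\ell$ |

Each signal equals $y\varepsilon/|I|$ on its home interval $I$. It is nonpositive to the left of $I$ and nonnegative to the right; for fine signals this uses $z_4,z_5\ge1/J$. Hence Assumption 2 holds.

The signals are small, because their $L^2$ norms are at most $Cq^{-2}$ and $1/w\le2Mq^{3/2}$. The coarse signals with $\ell=0$ are the constants $\pm\varepsilon$.

**Step 2: choice of a test point and a direction.** Let $\mathcal R$ be the worst-case risk. Fix $u$ and one choice of family, $\ell$, $y$ and parameters. There are at most $Cq^{11}$ such choices. The resulting signal depends on $x$ only through its home interval $I$. Under that signal, an independent test point $X$ satisfies

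$$\Pr\bigl(t_u(X)\in I,\ H(X)\ne y\bigr)\le\mathcal R\sqrt s\,|I|/\varepsilon.$$

Sum over $I$ and apply Markov's inequality. For independent random $x,u,\omega$, the signal fails to force $y$ with probability at most $\mathcal R\sqrt s/(\beta\varepsilon)$.

Suppose, for a contradiction, that

$$\mathcal R\le\frac{c\,\varepsilon}{q^{11}\sqrt s}\tag{5}$$

with $c$ sufficiently small. A union bound and Fubini's theorem give an $x$ and a regular $\omega$ such that, for a set of directions of measure at least $3/4$, all test signals force their labels. Fix them and take $f$ from Lemma 5. It does not depend on $u$.

For complex $\theta$ with $\|\theta\|_2\le1$, Cauchy–Schwarz gives

$$|f(\theta)-f(0)|\le2\sqrt Q\tag{6}$$

and

$$\left|\frac{d}{d\zeta}f(\theta+\zeta\psi)\Big|_{\zeta=0}\right|^2\le C\sum_j\left\|\int F_j(x',\cdot)\psi(x')\,dx'\right\|_2^2.$$

The right side does not involve $\theta$. By Lemma 6, applied in the first variable, its mean over $u$ is at most $CQw^{d-1}$. We can therefore fix a direction for which all test signals force their labels and

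$$\sup_{\|\theta\|_2\le1}\left|\frac{d}{d\zeta}f(\theta+\zeta\psi)\Big|_{\zeta=0}\right|\le\Lambda:=1+C\sqrt{Qw^{d-1}}.\tag{7}$$

All arguments of $f$ below have norm at most $C\alpha\le1$. Since $4\sqrt Q\le2^q$, (6) supplies the growth hypothesis of Lemma 7 each time we use it.

**Step 3: the fine signals bound $f$.** For $z\in\mathbb G^5$, Lemma 5(b) gives

$$f(\theta_{\ell,z}+\alpha\psi/J)\ge-1,\qquad f(\theta_{\ell,z}-\alpha\psi/J)\le1.$$

By (7), $|f(\theta_{\ell,z})|\le2\Lambda$. Applying Lemma 7 to the five coordinates in turn gives $|f(\theta_{\ell,z})|\le C\Lambda$ on $\Omega^5$.

Define $\Phi_\ell(z_1,\zeta)=f\bigl(\alpha(z_1a_\ell+\zeta e_\ell/J)\bigr)$. The set $\Omega$ contains the disc of radius $1/J$ about zero. Expanding $e_\ell$ by (4), and removing the $\psi$ term by (7), we obtain

$$|\Phi_\ell(z_1,\zeta)|\le C\Lambda\qquad(z_1\in\Omega,\ |\zeta|\le1).\tag{8}$$

**Step 4: the coarse signals bound the linear term.** For $z_1\in\mathbb G$, Lemma 5(b) gives $\Phi_\ell(z_1,\delta_\ell)\ge-1$ and $\Phi_\ell(z_1,-\delta_\ell)\le1$. By (8) and the Schwarz lemma, both values are within $C\Lambda\delta_\ell$ of $\Phi_\ell(z_1,0)$. Hence

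$$|\Phi_\ell(z_1,0)|\le1+C\Lambda\delta_\ell.$$

Apply Lemma 7 and then Cauchy's estimate at $z_1=0$. Also apply Cauchy's estimate in $\zeta$ to (8) with $\ell=L$. The results are

$$|\langle F_1,a_\ell\rangle|\le\frac{CJ}\alpha(1+\Lambda\delta_\ell),\qquad|\langle F_1,e_L\rangle|\le\frac{CJ}\alpha\Lambda.$$

On the cube, $1=\sqrt w\,e_L+\sum_{\ell=1}^L\pm2^{-\ell/2}a_\ell$. Since $2^{-\ell/2}\delta_\ell=\varepsilon J/\alpha=\sqrt w$, it follows that

$$\varepsilon\,|\langle F_1,1\rangle|\le C(\sqrt w+L\Lambda w).$$

**Step 5: contradiction.** We have $f(\pm\varepsilon)=\Phi_0(0,\pm\sqrt w)$. By (8), the terms of degree at least two in $\zeta$ contribute at most $C\Lambda w$. Therefore

$$|f(\pm\varepsilon)-f(0)|\le C\left(\sqrt w+qw+q\sqrt{Qw^{d+1}}\right)=o(1),$$

because $Qw^{d+1}\le q^{-3}$. This contradicts Lemma 5(c), so (5) fails. Finally, $w\ge\frac12Q^{-1/(d+1)}q^{-3/2}$, and so

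$$\mathcal R\ge cq^{-15}\sqrt{w/M}\ge cq^{-16}r.\qquad∎$$

## Appendix B: Proof of Lemma 5

Condition on $\omega$. Let $U_p$ be the list of fresh draws in block $p$, with $U_0$ empty. These lists are independent. By regularity, $\rho_p(x)$ depends only on $(U_{p-1},U_p)$, which contains at most $s$ draws. Write $S(U)=\sum_p\rho_p(x)$. The *null law* is the law at $\theta=0$, and $q$-norms below are taken under it.

**Step 1: change of measure.** For a small signal,

$$\mathbb E_0(1+Y\eta(X))^q\le\int\cosh(q\eta)\le1+q^2\|\eta\|_2^2\le1+1/s.$$

The likelihood ratio of at most $s$ draws therefore has $q$-norm at most $2$.

Put $v=10^{-4}$. If variables $\chi_p\in[0,1]$ satisfy $\sum_p\mathbb E_0\chi_p\le v$, then for any variables $V_p$, Hölder's inequality and concavity give

$$\sum_p\mathbb E_0[\chi_p|V_p|]\le Q^{1/q}v^{1-1/q}\max_p\|V_p\|_q\le0.03\max_p\|V_p\|_q.\tag{9}$$

**Step 2: normalization.** Let $U'$ be an independent null sample, and set

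$$\Delta_p=S(U_{\le p},U'_{>p})-S(U_{<p},U'_{\ge p}).$$

Then $S(U)=S(U')+\sum_p\Delta_p$. For fixed $U'$, the increment $\Delta_p$ depends only on $(U_{p-1},U_p)$. When $U$ and $U'$ are both null, it has the law of the change in $S$ caused by resampling $U_p$.

We claim that $\sum_p\Pr_0(\Delta_p\ne0)>v$. Otherwise, fix $U'$ for which the conditional sum is at most $v$. By (9), $S(U)$ then equals the constant $S(U')$ with probability at least $0.94$ under both $\pm\varepsilon$. This is impossible, since these signals force opposite labels.

By continuity, we may thus multiply all scores by a positive constant so that

$$\sum_p\mathbb E_0\min(1,\Delta_p^2)=v.\tag{10}$$

Fix $U'$ for which the corresponding conditional sum is at most $v$. Let $\xi_p$ be $\Delta_p$ clipped to $[-1,1]$, and define

$$f(\theta)=S(U')+\sum_p\mathbb E_\theta\xi_p.$$

**Step 3: proof of (a).** For a subset $A$ of the draws in $(U_{p-1},U_p)$, put

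$$G_{p,A}(X_A)=\mathbb E_0\Bigl[\xi_p\prod_{i\in A}Y_i\ \Big|\ X_A\Bigr].$$

Expanding the likelihood ratio gives

$$\mathbb E_\theta\xi_p=\sum_As^{-|A|/2}\langle G_{p,A},\theta^{\otimes|A|}\rangle.$$

The variables $G_{p,A}\prod_{i\in A}Y_i$ are projections of $\xi_p$ onto mutually orthogonal subspaces. Hence $\sum_{p,A}\|G_{p,A}\|_2^2\le v$.

Take $F_j$ to be the symmetrization of $\sqrt{j!}\,s^{-j/2}\sum_{p,|A|=j}G_{p,A}$. This sum has at most $Qs^j/j!$ terms, so $\|F_j\|_2^2\le Q\sum_{p,|A|=j}\|G_{p,A}\|_2^2$. Summing over $j$ proves (a).

**Step 4: proof of (b).** For small $\theta$, (9) gives $\sum_p\mathbb E_\theta\xi_p^2\le0.06$. Some increment is therefore clipped with probability at most $0.06$. Nonadjacent $\xi_p$ are independent, so $\operatorname{Var}_\theta(\sum_p\xi_p)\le0.18$. Thus $|S-f(\theta)|\le1$ with probability at least $0.76$. If $\theta$ forces $y$, this event intersects $\{yS\ge0\}$, which proves (b).

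**Step 5: failure of (c) would make $S$ concentrate.** Couple a null sample $U$ with a sample $U^+$ from the signal $\varepsilon$, using independent maximal couplings of the lists. Let $\mathcal L_p$ be the likelihood ratio of list $p$, and let $E_p$ be the event that the samples differ in list $p-1$ or list $p$.

On $\{U_p\ne U_p^+\}$, the two lists have subprobability densities $(1-\mathcal L_p)_+$ and $(\mathcal L_p-1)_+$ with respect to the null law. Consequently,

$$\mathbb E\bigl[(\xi_p(U)^2+\xi_p(U^+)^2)\mathbf 1_{E_p}\bigr]\le\mathbb E_0[\xi_p^2V_p],\tag{11}$$

where $V_p=(1+\mathcal L_{p-1})|\mathcal L_p-1|+(1+\mathcal L_p)|\mathcal L_{p-1}-1|$.

Bonami's (1970) inequality states that, for independent fair signs $Y_i$,

$$\Bigl\|\sum_Ac_A\prod_{i\in A}Y_i\Bigr\|_q^2\le\sum_A(q-1)^{|A|}c_A^2.$$

It gives $\|\mathcal L_p-1\|_q^2\le e^{q\varepsilon^2}-1=o(1)$. By independence $\|V_p\|_q=o(1)$, and by (9) the sum of (11) over $p$ is $o(1)$.

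Off $E_p$, the increment $\Delta_p$ is the same for both samples. Hence, with probability $1-o(1)$,

$$S(U^+)-S(U)=\sum_p\bigl(\xi_p(U^+)-\xi_p(U)\bigr).$$

The right side has mean $f(\varepsilon)-f(0)$. Its variance is $o(1)$, by (11) and the independence of nonadjacent terms. The same argument applies to $-\varepsilon$.

Suppose (c) fails. Since $\pm\varepsilon$ force $\pm1$, we get $\Pr_0(|S|>2\beta)\le2\beta+o(1)\le3\beta$. Thus

$$\mathbb E_0\min(2,|S|)\le8\beta.\tag{12}$$

**Step 6: anti-concentration.** Choose the parity class $\mathcal A$ of indices that contributes at least $v/2$ to (10). Work under the null law and condition on the lists outside $\mathcal A$. Then $S$ is a constant plus a sum of independent terms $S_p(U_p)$, $p\in\mathcal A$.

Let $D_p$ be the difference of two conditionally independent copies of $S_p$. Let $\Gamma_p$ be the conditional mean of $\min(1,D_p^2)$, and put $\Gamma=\sum_{p\in\mathcal A}\Gamma_p$. Then $v/2\le\mathbb E\Gamma\le v$. Each $\Gamma_p\in[0,1]$ depends only on $U_{p-1}$ and $U_{p+1}$, so

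$$\mathbb E\Gamma^2\le(\mathbb E\Gamma)^2+3\mathbb E\Gamma\le4\mathbb E\Gamma.$$

The conditional characteristic function $\phi$ of $S$ satisfies

$$|\phi(t)|^2\le\exp\Bigl(-\sum_{p\in\mathcal A}\mathbb E[1-\cos(tD_p)\mid U_{\mathcal A^c}]\Bigr).$$

Since $\int_0^1(1-\cos ty)\,dt\ge\min(1,y^2)/7$, some $t\in[0,1]$ has $|\phi(t)|\le e^{-\Gamma/14}$. For every $t\in[0,1]$, we also have $1-|\phi(t)|\le\mathbb E[\min(2,|S|)\mid U_{\mathcal A^c}]$. Therefore

$$\mathbb E_0\min(2,|S|)\ge\mathbb E(1-e^{-\Gamma/14})\ge\frac{\mathbb E\Gamma}{14}-\frac{\mathbb E\Gamma^2}{392}\ge\frac v{33}>8\beta.$$

This contradicts (12) and proves (c). ∎

## Appendix C: Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Extend $F$ by zero. We have $|\hat\Psi(\xi)|=|1-e^{-i\xi}|^{d+1}/|\xi|$, so $\int|\hat\Psi(\xi)|^2|\xi|^{1-d}d\xi<\infty$. The Fourier slice identity and Cauchy–Schwarz give

$$|\langle F,\psi_u\rangle|^2\le C\left(\int_{\mathbb R}|\hat F(\xi u)|^2|\xi|^{d-1}d\xi\right)\left(\int_{\mathbb R}w\,|\hat\Psi(4dw\xi)|^2|\xi|^{1-d}d\xi\right).$$

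The shift $\tau_u$ contributes only a phase. The second factor is $Cw^{d-1}$. By polar coordinates and Plancherel's theorem, the first has mean $C\|F\|_2^2$. ∎

*Proof of Lemma 7.* Let $g$ be the Taylor polynomial of $\varphi$ at zero of degree $q$. Cauchy's estimates give

$$|\varphi(z)-g(z)|\le2^q\sum_{j>q}2^{-j}=1\qquad(|z|\le2).$$

In the supremum norm on $[0,1]$, Markov's polynomial inequality states that $\|g'\|\le2q^2\|g\|$. Hence $\|g\|\le2A+2q^2\|g\|/J$, so $\|g\|\le4A$. Iterating gives $\|g^{(j)}\|\le4A(2q^2)^j$. Taylor expansion about the nearest point of $[0,1]$ now yields $|\varphi|\le4e^{1/2}A+1\le8A$ on $\Omega$. ∎

## Appendix D: Proof of Lemma 4

Let

$$E=\sup_{h,h''\in\mathcal H}\bigl|(\pi_b-\pi)(Yh\mathbf 1_{W(h'')})\bigr|.$$

The Bayes classifier maximizes $\pi(Yh\mathbf 1_W)$ for every $W$. The pilot objective is thus at most $2E$ at $h^*$, and hence also at $\hat h$. Taking $h'=h''=h^*$ gives

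$$2\nu(W^*\cap\{\hat h\ne h^*\})=\pi\bigl(Y(h^*-\hat h)\mathbf 1_{W^*}\bigr)\le4E.$$

To bound $E$, define $W_j(h)$ as $W(h)$ for the grid of side $1/(k2^j)$, and put $h_j=h\mathbf 1_{W_j(h)^c}$. Then $\pi(W_j(h))\le C/(k2^j)$. Both $h_j$ and $W_j(h)$ are determined by the labels of the grid corners. By Sauer's lemma, the logarithm of the number of possibilities is at most $C(j+\log2k)$.

With $j_1=\lceil\log_2m\rceil$, write

$$h=h_0+\sum_{j=1}^{j_1}(h_j-h_{j-1})+(h-h_{j_1}).$$

After multiplication by $Y\mathbf 1_{W(h'')}$, the term at level $j$, including $j=0$, is bounded by $2$ and has second moment at most $C/(k2^j)$. The remainder contributes at most

$$|(\pi_b-\pi)\mathbf 1_{W_{j_1}(h)}|+2\pi(W_{j_1}(h)).$$

Apply (1) and a union bound at each level, and integrate the tails. This gives

$$\mathbb EE\le\frac Cm+C\sum_{j=0}^{j_1}\left(\sqrt{\frac{j+\log2k}{k2^jm}}+\frac{j+\log2k}m\right)\le C\sqrt{\frac{\log2k}{km}}+\frac{C\log^2(2km)}m.\qquad∎$$
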